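\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\E{\mathbf{E}}
\def\Tr{\mathbf{Tr}}
\def\R{\mathbb{R}}
\def\K{\mathbb{K}}
\def\Z{\mathcal{Z}}

\title{Multi-Objective Linear Quadratic Team Optimization\\ by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Gattami's theorem that linear decisions are
optimal for a static Gaussian team with a quadratic cost and any number of
convex quadratic constraints in expectation. Each player replaces her decision
by its least-squares approximation from her own measurement. The part that is
discarded is uncorrelated with the whole state, so neither the cost nor any
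constraint function increases. The proof is self-contained. It uses no Lagrange
multipliers, no minimax theorem, and no result on unconstrained teams.
\end{abstract}

\section{Introduction}

A team is a group of decision makers who share an objective but act on different
measurements of the state of nature. The model goes back to Marschak
\cite{marschak}. Radner \cite{radner} proved that when the state and the
measurements are jointly Gaussian and the cost is quadratic and strictly convex
in the decisions, the best decisions are linear. Ho and Chu \cite{hochu} carried
this over to dynamic teams with partially nested information. For a single
decision maker, additional quadratic constraints were treated in
\cite{gattami10,gattami14}, where \cite{gattami14} optimizes directly over the
joint covariance of state and control. For teams, the main result of Gattami
\cite[Theorem~2]{gattami12} is that linear decisions stay optimal under any
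finite number of expected quadratic constraints that are convex in the
decisions.

The only earlier proof of that theorem known to us is the one in
\cite{gattami12}, which is repeated in \cite{gattami15}. It splits off the case
of zero optimal cost, forms a Lagrangian, and normalizes the multipliers. It
then applies Radner's theorem for each value of the multipliers, and returns to
the constrained problem through a saddle-point theorem. One might hope to
shorten this by applying Radner's theorem once, at an optimal multiplier.
However, the theorem assumes only feasibility, and such a multiplier need not
exist.

\begin{ex}
\label{nomultiplier}
Let $x\sim\mathcal{N}(0,1)$, and minimize $\E\,u^2$ over $u=\mu(x)$ subject to
$\E\,(u-x)^2\le 0$. The only feasible decision is $u=x$. For each
$\lambda\ge 0$, the Lagrangian $\E\,u^2+\lambda\,\E\,(u-x)^2$ has the unique
minimizer $u=\lambda x/(1+\lambda)$, which is not feasible.
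\end{ex}

In this paper we avoid duality altogether. To every decision we associate one
linear decision that is at least as good for \emph{all} quadratic forms that are
convex in the decision. The constraints then need no separate treatment. The
whole argument consists of Lemma~\ref{projection}, the expansion of a square,
and the fact that a continuous function attains its minimum on a compact set.

Lemma~\ref{projection} is not new. It is a block form of the Bussgang
decomposition of signal processing \cite{bussgang}, and the few lines that prove
it below are the standard argument; see Demir and Bj\"ornson
\cite[Section~V]{demir}. Related decompositions, by Hermite polynomials or Wiener
chaos, have been applied to the optimality equations of linear quadratic mean
field games \cite{zhang,majorminor}. The proof of Radner's theorem in
\cite[Theorem~1]{gattami12} also combines a projection with the independence of
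uncorrelated Gaussian variables. There the full-information optimum is projected
in an inner product defined by the cost, so the outcome serves that one cost
only. Our contribution is to project an arbitrary competing decision instead, in
an inner product that involves neither the cost nor the constraints, and to
observe that this proves the constrained theorem.

\section{Notation}

There are $N$ players. Player $i$ has a measurement in $\R^{p_i}$ and makes a
decision in $\R^{m_i}$, and $m=m_1+\dots+m_N$. Random vectors that agree almost
surely are identified. The remaining symbols are collected here.

\medskip
\begin{tabular}{ll}
$|v|$, $\|A\|$ & Euclidean norm of a vector, operator norm of a matrix.\\
$A\succeq 0$, $A\succ 0$ & $A$ is symmetric and positive semidefinite, or
positive definite.\\
$\Tr$, $\E$ & Trace and expectation.\\
$\mathcal{N}(0,X)$ & Centered Gaussian law with covariance $X$, possibly
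singular.\\
$\K$ & Matrices $\mathrm{diag}(K_1,\dots,K_N)$ with
$K_i\in\R^{m_i\times p_i}$.
\end{tabular}

\section{Linear Quadratic Gaussian Team Theory}

The state is a random vector $x\sim\mathcal{N}(0,X)$ in $\R^n$. Player $i$
measures $y_i=C_ix$, where $C_i\in\R^{p_i\times n}$, and we stack the
measurements as $y=Cx$. Measurements with Gaussian noise are covered by
appending the noise to $x$.

A \emph{decision} is a random vector $u=(u_1,\dots,u_N)$ in $\R^m$ with
$u_i=\mu_i(y_i)$ for Borel functions $\mu_i$. The \emph{linear decisions} form
the finite-dimensional vector space
\[
\Z=\{KCx:\ K\in\K\},
\]
on which we use the norm $(\E|z|^2)^{1/2}$.

We recall the least-squares construction. If $v$ is a square-integrable random
vector, project each of its coordinates orthogonally, in $L^2$, onto the span of
the coordinates of $y_i$. This gives a matrix $A$ with
$\E\,(v-Ay_i)y_i^T=0$. No covariance matrix needs to be invertible.

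\begin{lem}
\label{projection}
Every decision $u$ with $\E|u|^2<\infty$ can be written as
\[
u=z+e,\qquad z\in\Z,\qquad \E\,ex^T=0 .
\]
\end{lem}

\begin{proof}
For each $i$, apply least squares to $u_i$ and to $x$:
\[
u_i=K_iy_i+e_i,\qquad x=A_iy_i+w_i,\qquad
\E\,e_iy_i^T=0,\qquad \E\,w_iy_i^T=0 .
\]
The vectors $w_i$ and $y_i$ are linear in $x$, so they are centered and jointly
Gaussian. Being uncorrelated, they are independent. Since $e_i$ is a function of
$y_i$, it too is independent of $w_i$. Therefore
\[
\E\,e_ix^T=(\E\,e_iy_i^T)A_i^T+(\E\,e_i)(\E\,w_i)^T=0 .
\]
Take $z=(K_1y_1,\dots,K_Ny_N)$ and $e=(e_1,\dots,e_N)$.
\end{proof}

\section{Team Decision Problems with Power Constraints}

For $j=0,\dots,M$, let $Q_j\in\R^{n\times n}$ and $R_j\in\R^{m\times m}$ be
symmetric, let $S_j\in\R^{n\times m}$, and put
\[
J_j(u)=\E
\begin{bmatrix}x\\u\end{bmatrix}^T
\begin{bmatrix}Q_j&S_j\\S_j^T&R_j\end{bmatrix}
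\begin{bmatrix}x\\u\end{bmatrix}
=\E\,\bigl(x^TQ_jx+2x^TS_ju+u^TR_ju\bigr).
\]
Given real numbers $\gamma_1,\dots,\gamma_M$, the problem is
\begin{equation}
\label{main}
\begin{aligned}
\text{minimize}\quad & J_0(u)\quad\text{over all decisions }u\\
\text{subject to}\quad & J_j(u)\le\gamma_j,\quad j=1,\dots,M .
\end{aligned}
\end{equation}
Bounds on the powers $\E|u_i|^2$ are a special case.

We assume $R_0\succ0$, with least eigenvalue $r$. From
$2|x^TS_0u|\le\frac r2|u|^2+\frac2r\|S_0\|^2|x|^2$ we get
\begin{equation}
\label{coercive}
J_0(u)\ge\tfrac r2\,\E|u|^2-\bigl(\|Q_0\|+\tfrac2r\|S_0\|^2\bigr)\Tr X .
\end{equation}
Thus $J_0(u)=+\infty$ unless $\E|u|^2<\infty$, and in the latter case every
$J_j(u)$ is finite. As in \cite[Section~4]{gattami12}, feasibility includes
finiteness of the cost: a decision is \emph{feasible} if it has finite cost and
satisfies the constraints.

\begin{thm}[Gattami \cite{gattami12}]
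\label{linear}
Suppose that $R_0\succ0$, that $R_j\succeq0$ for $j=1,\dots,M$, and that
\eqref{main} has a feasible decision. Then the minimum in \eqref{main} is
attained by a linear decision $u=KCx$ with $K\in\K$.
\end{thm}

\begin{proof}
Let $u$ be feasible, and write $u=z+e$ as in Lemma~\ref{projection}. Since
$\E\,ex^T=0$ and $z$ is linear in $x$, we also have $\E\,ez^T=0$. The cross terms
$\E\,x^TS_je$ and $\E\,z^TR_je$ in $J_j(z+e)$ therefore vanish, and
\begin{equation}
\label{pythagoras}
J_j(u)=J_j(z)+\E\,e^TR_je\ \ge\ J_j(z),\qquad j=0,\dots,M .
\end{equation}
So $z$ is feasible and costs no more than $u$.

It remains to see that there is a best feasible linear decision. Each $J_j$ is a
polynomial on the finite-dimensional space $\Z$. The feasible linear decisions
thus form a closed set, and we have just shown that it is not empty. By
\eqref{coercive}, the sublevel sets of $J_0$ in this set are bounded, hence
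compact. So $J_0$ attains its minimum over the set at some $z^\star$. By
\eqref{pythagoras}, $J_0(z^\star)\le J_0(z)\le J_0(u)$ for every feasible $u$.
\end{proof}

\begin{rem}
Theorem~2 of \cite{gattami12} is the case $C=I$, and general $C$ is the extension
remarked on there. That theorem also assumes that the whole matrix of $J_0$ is
positive semidefinite, which we have not needed. For $M=0$ we obtain the
optimality of linear decisions in Radner's problem.
\end{rem}

\begin{rem}
The optimal decision is unique, although the matrix $K$ need not be when some
$y_i$ has a singular covariance. Indeed, if $u$ and $u'$ are both optimal, then
\[
J_j\Bigl(\frac{u+u'}2\Bigr)=\frac{J_j(u)+J_j(u')}2
-\frac14\,\E\,(u-u')^TR_j(u-u'),\qquad j=0,\dots,M .
\]
The midpoint is therefore feasible, and it is strictly cheaper unless $u=u'$.
\end{rem}

\begin{rem}
The proof applies unchanged to an infinite family of constraints. Also, the
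Gaussian assumption served only to give $\E\,e_iw_i^T=0$, and this already
follows from $\E[w_i\mid y_i]=0$. The theorem therefore holds for every centered
square-integrable state such that each $\E[x\mid y_i]$ is linear in $y_i$.
Assumptions of this kind are familiar from quadratic games \cite{lambert}.
\end{rem}

\section{Computation of the Optimal Team Decisions}

For a linear decision, the cost and the constraint functions are
\[
f_j(K)=J_j(KCx)=\Tr\bigl[(Q_j+2S_jKC+C^TK^TR_jKC)X\bigr],
\]
and these are convex quadratic functions of $K$. By Theorem~\ref{linear}, the
optimal decision is found from
\begin{equation}
\label{finite}
\min_{K\in\K}\ f_0(K)\quad\text{subject to}\quad f_j(K)\le\gamma_j,\quad
j=1,\dots,M .
\end{equation}
This is the program that \cite[Section~5]{gattami12} puts in semidefinite form.
By \eqref{pythagoras}, it also decides feasibility: \eqref{main} is feasible if
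and only if \eqref{finite} is.

\section{Deterministic Team Problems with Quadratic Constraints}

We close with a limit of the method, which plays no part in the proof above. The
matrix $K$ in Lemma~\ref{projection} does not depend on the quadratic forms, but
it does depend on $X$. The argument therefore does not cover constraints that
must hold for every $x\in\R^n$. Whether linear decisions suffice for such
constraints was left open in \cite{gattami12}. They do not, even for one fully
informed player. The reason is the familiar fact that three discs can meet in
pairs and have no common point.

\begin{ex}
\label{worstcase}
Let $a_0,a_1,a_2\in\R^2$ be unit vectors with sum zero, so that any two of them
are at distance $\sqrt3$. We ask for $\mu:\R^2\to\R$ with
\begin{equation}
\label{three}
(\mu(x)-a_j^Tx)^2-\tfrac34|x|^2\le0\qquad\text{for all }x\in\R^2,\quad j=0,1,2 .
\end{equation}
The three numbers $a_j^Tx$ lie in an interval of length at most $\sqrt3\,|x|$.
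Hence
\[
\mu(x)=\tfrac12\Bigl(\max_j a_j^Tx+\min_j a_j^Tx\Bigr)
\]
satisfies \eqref{three}. A linear function $\mu(x)=k^Tx$ would need
$|k-a_j|^2\le\frac34$ for each $j$. This is impossible, because the average of
$|k-a_j|^2$ over $j$ is $|k|^2+1$.
\end{ex}

All three forms in \eqref{three} have $R_j=1$. The example thus also shows that
the worst-case statement in Theorem~4 of the preprint \cite{gattami15} does not
hold as formulated there.

\section{Conclusions}

In a static Gaussian team, least squares applied player by player respects the
information constraints and increases no expected quadratic form that is convex
in the decision. The optimality of linear decisions under quadratic constraints
follows at once, under the sole assumption of feasibility. By
Example~\ref{worstcase}, it is essential that the constraints are imposed in
expectation.

\end{document}
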